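\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Almost Linear Lower Bounds for Information-Theoretically Blind Quantum Computation, Assuming $\BQP\not\subseteq\NPpoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind quantum computation lets a weak client run a circuit of $T$ gates on a remote server without revealing it. In the standard protocols with information-theoretic security, the client's quantum work is at least proportional to $T$. The known complexity-theoretic obstruction, however, concerns only a fully classical client that leaks nothing. We close this gap up to a factor $T^{o(1)}$, under the assumption $\BQP\not\subseteq\NPpoly$ on which that obstruction rests.
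Fix $\epsilon>0$ and consider a polynomial-time client that performs $O(T^{1-\epsilon})$ quantum operations, or that holds $o(\log T)$ qubits and exchanges $O(T^{1-\epsilon})$ qubits with the server. We show that no universal protocol with such a client is statistically blind, however many rounds of classical interaction it uses.
The leakage is in fact almost linear. If the protocol has error $\delta$, then for infinitely many $T$ there are $2^{T^{1-\epsilon}}$ circuits that an unbounded observer can identify from the classical messages alone, with probability arbitrarily close to $1-2\delta$.
Under a stronger, average-case assumption, we also give a quantum computation on $n$ uniformly random bits of which a classical client hides at most $n^{\epsilon}$, for infinitely many $n$. The proofs treat the transcript of a protocol as a lossy compression of the client's secret.
\end{abstract}

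\section*{Introduction}

Most users of quantum computers reach them through a network, and must therefore hand their computation to someone else. \emph{Blind quantum computation} protects such users. Following the work of Childs~\cite{childs}, Broadbent, Fitzsimons and Kashefi showed that a client who can prepare single qubits can hide an arbitrary computation from an unbounded server~\cite{bfk}. Several variants are known~\cite{mf,broadbent}, and they share a cost: the client's quantum work grows in proportion to the circuit. This cost disappears if the server is computationally limited. The client can then be classical, under lattice assumptions~\cite{mahadev}, or do an amount of quantum work that depends only on the security parameter, in the random oracle model~\cite{zhang}.

Much less is known about information-theoretic security. Abadi, Feigenbaum and Kilian proved that if a classical client can delegate a problem while leaking only the input length, then the problem lies in $\NPpoly$~\cite{afk}. Aaronson, Cojocaru, Gheorghiu and Kashefi used this to argue against perfectly blind delegation of $\BQP$ by a classical client~\cite{acgk}. The assumption they need, $\BQP\not\subseteq\NPpoly$, holds relative to an oracle~\cite{aik}.

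This leaves two routes open. The first is to give the client a small quantum resource and stretch it by classical interaction. Earlier communication bounds~\cite{gmmr,mpf} count the operations or states that a protocol can produce. Such counting cannot settle the case of a classical answer, since the client needs no server if quantum circuits are easy to simulate. The second route is to accept some leakage. Mantri, Demarie, Menicucci and Fitzsimons gave a classical-client protocol that hides a constant fraction of the description of a random computation~\cite{flow}. Angrisani, Coyle and Kashefi then used lossy data compression to show that the server cannot even approximate that description closely~\cite{ack}.

Here we use the link between compression and delegation in the opposite direction. A protocol that leaks little is a compression scheme for quantum circuits, and a good compression scheme makes quantum circuits easy to certify. This gives one obstruction to both routes.

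\subsection{Our contribution}

First, assuming $\BQP\not\subseteq\NPpoly$, we show that a polynomial-time client cannot blindly delegate $T$-gate circuits with $O(T^{1-\epsilon})$ quantum operations. If it holds $o(\log T)$ qubits, the same bound applies to the number of qubits exchanged (Theorem~\ref{thm:blind}). Existing protocols are therefore optimal in the exponent.

Second, under the same assumption, we show that such a client leaks almost linearly many bits. For infinitely many $T$, the classical messages identify the client's circuit within some family of $2^{T^{1-\epsilon}}$ circuits (Theorem~\ref{thm:leak}). The success probability that we obtain is optimal.

Finally, we consider uniformly random secrets, as in Refs.~\cite{flow,ack}. Under an average-case assumption, there is a quantum computation for which a classical client cannot hide more than $n^\epsilon$ of its $n$ input bits (Theorem~\ref{thm:avg}).

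The proofs combine two earlier ideas. Using a transcript as advice is due to Ref.~\cite{afk}. Hiding one instance in a large batch comes from lower bounds on instance compression~\cite{fs,drucker}, and we use Drucker's disguising lemma in particular. That line of work also covers deterministic interactive protocols with short client messages~\cite{dvm} and non-interactive reductions that lose information~\cite{ball}. We add a reduction for interactive protocols with two-sided error and long transcripts, a truncation that yields the exact security threshold, and a rounding argument that replaces a small quantum device by a short classical record.

\section{Preliminaries}

\noindent\textbf{Delegation protocols.}
Logarithms are binary. Quantum circuits use the gates $H$, $\mathrm{CNOT}$ and $\mathrm{diag}(1,e^{i\pi/4})$, start from $\ket{0\cdots0}$, and output one bit. For $T\ge3$, let $\cC_T$ be the set of circuits with at most $T$ gates on $2T$ qubits whose output takes some value, the \emph{answer}, with probability at least $1-1/T$.

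A \emph{protocol} specifies a client and a server for each public size bound $T$. The client is a classical randomized algorithm running in time $\poly(T)$, possibly with advice. It holds $C\in\cC_T$, controls a quantum device, exchanges classical messages with the server in any number of rounds, and outputs a bit. The server is computationally unbounded and follows the protocol. The device and the server may start in any joint state that is independent of $C$ and of the client's coins. The protocol has \emph{error} $\delta$ if, for all large $T$ and all $C\in\cC_T$, the client outputs the answer with probability at least $1-\delta$.

The \emph{transcript} $\tau$ is the list of classical messages between client and server. We write $P_C(\tau)$ for its distribution, and $P_C(\tau,1)$ for the probability that the transcript is $\tau$ and the output is $1$. The protocol is \emph{$\alpha$-blind} if, for all large $T$,
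\[
 \tfrac12\|P_C-P_{C'}\|_1\le\alpha\qquad\text{for all }C,C'\in\cC_T .
\]
The usual definitions of blindness are stronger, since they also cover the server's quantum state and dishonest servers. Our lower bounds therefore apply to them.

\medskip
\noindent\textbf{Quantum cost.}
We consider two types of client and assign a \emph{cost} $\kappa$ to each.
\begin{itemize}
\item \emph{Type I.} The device has any number of qubits and is invoked at most $g$ times. Each invocation consists of an instruction and a reply of $O(\log T)$ bits, as for a gate, a preparation, a measurement or a transmission. We set $\kappa=g\log T$. A classical client has $\kappa=0$.
\item \emph{Type II.} The device has $c\le\log T$ qubits. It may perform $\poly(T)$ gates and computational-basis measurements, but at most $q$ \emph{exchanges}, in which its first qubit is swapped with a qubit of the server. We set $\kappa=4^c(q+1)\log T$.
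\end{itemize}
A bound on quantum communication needs some limit on the device, since a large device could run $C$ by itself.

\medskip
\noindent\textbf{Lossy compression of transcripts.}
Let $L\ge0$ and write $(t)_+=\max\{t,0\}$. A protocol is \emph{$(L,\alpha)$-compressible at size $T$} if there is a distribution $Q$ such that
\begin{equation}\label{eq:comp}
 \sum_\tau\bigl(P_C(\tau)-2^LQ(\tau)\bigr)_+\le\alpha\quad\text{for all }C\in\cC_T .
\end{equation}
This is a bound on the smooth max-information of the channel $C\mapsto\tau$. With shared samples from $Q$, rejection sampling describes the transcript with about $L$ bits and statistical error about $\alpha$~\cite{crbt}. No efficiency is required of $Q$. An $\alpha$-blind protocol is $(0,\alpha)$-compressible, as one can take $Q=P_{C'}$ for any fixed $C'$.

\medskip
\noindent\textbf{Nondeterministic circuits.}
Let $N(s)$ be the least size of a nondeterministic Boolean circuit that, given $x\in\cC_s$, accepts exactly when the answer of $x$ is $1$. If $N(s)\le\poly(s)$, then $\BQP\subseteq\NPpoly$.

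We also let nondeterministic circuits output a nonnegative binary fixed-point number on each branch. Such a circuit \emph{evaluates $F$ within a factor $\lambda$} if, on every input $z$, its largest output lies in $[F(z)/\lambda,\lambda F(z)]$.

\section*{Results}

We begin with two unconditional lemmas. The first separates the contribution of the server, which may be arbitrarily complex, from the contribution of the client, which is a count.

\begin{lemma}[Classical form of a small client]\label{lem:form}
For every protocol of cost $\kappa$ and every $T$, there are a set $\Theta$ with $\log|\Theta|=O(\kappa)$, weights $w(v)\ge0$ on pairs $v=(\tau,\theta)$ with $\theta\in\Theta$, and a Boolean circuit $R$ of size $\poly(T)$ with the following property. Put
\[
 n_C(v)=\#\{r:R(C,v,r)=1\},\quad B_C(v)=w(v)\,n_C(v).
\]
Then every $C\in\cC_T$ satisfies $\sum_vB_C(v)\le1$ and
\begin{equation}\label{eq:form}
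 \sum_\tau\Bigl|\sum_\theta B_C(\tau,\theta)-P_C(\tau,1)\Bigr|\le\frac1T .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Type I.} Let $\theta$ list the instructions to the device, its replies, and their positions among the messages. Then $v$ records everything that the classical algorithm sends or receives. Given the earlier part of $v$, the distribution of the next reply of the device or server does not depend on $C$ or on the coins $r$. Let $w_0(v)$ be the product of these conditional probabilities. Then
\begin{equation}\label{eq:rect}
 \Pr[v\mid C,r]=w_0(v)\cdot\mathbf 1[v\text{ is consistent with }C,r],
\end{equation}
where consistency means that the client, given the replies in $v$, sends exactly what $v$ says. Let $R$ check consistency and that the output is $1$, and put $w=2^{-|r|}w_0$. Then \eqref{eq:form} holds with no error.

\emph{Type II.} The device may now return too many outcomes to record, so we record only their net effect. Purify the initial state and the server, so that each reply of the server corresponds to a single operator. Fix $C$ and the coins. A \emph{branch} is a sequence of server replies and device outcomes. Its exchanges cut it into at most $q+1$ segments. In each segment, the gates and projections of the device multiply to a $2^c\times2^c$ matrix $K$, which can be computed exactly in time $\poly(T)$.

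The real and imaginary parts of the entries of $K$ have the form $(a+b\sqrt2)/2^p$, with integers $a,b$ of $\poly(T)$ bits and $p\le\poly(T)$. Each is therefore zero or has absolute value between $2^{-\poly(T)}$ and $1$. Round each to a floating-point number of relative precision $\eta=T^{-O(1)}$, which takes $O(\log T)$ bits. The resulting matrix $K'$ satisfies
\[
 \|K-K'\|\le\eta\|K\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Let $\theta$ list the rounded matrices and the positions of the exchanges among the messages. Thus $\log|\Theta|=O(\kappa)$.

We now bound the effect of rounding. Given the branch so far, the next segment acts as an isometry
\[
 V=\sum_u\ket u\otimes K_u\otimes S_u ,
\]
where $u$ ranges over the continuations up to the next exchange or the end, and $S_u$ acts on the server. Taking the partial trace of $V^\dagger V=I$ over the device gives
\[
 \sum_u\|K_u\|_F^2\,S_u^\dagger S_u=2^cI .
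\]
If $V'$ is obtained by replacing each $K_u$ by $K'_u$, it follows that
\begin{align*}
 \|V-V'\|^2&=\Bigl\|\sum_u(K_u-K_u')^\dagger(K_u-K_u')\otimes S_u^\dagger S_u\Bigr\|\\
 &\le\eta^22^c .
\end{align*}
The bound persists when the segment is controlled on the earlier branch, since different branches are orthogonal. The exact and rounded final vectors, including the branch labels, thus differ in norm by at most
\[
 \zeta=(1+\eta2^{c/2})^{q+1}-1 .
\]
The squared norms of their branches differ by at most $2\zeta+\zeta^2$ in total. Choose $\eta$ so that this is at most $1/(2T)$.

The squared norm of a rounded branch depends only on $v=(\tau,\theta)$, because $v$ determines all the operators applied and their order. Let $w(v)$ be this squared norm divided by the number of coin strings. Let $r$ consist of the coins and the device outcomes, padded with zeros. Let $R$ check the padding, and check that $C$, $r$ and the replies in $\tau$ produce $v$ and output $1$. Now \eqref{eq:form} holds with error $1/(2T)$, and $B_C$ has mass at most $1+1/(2T)$. Dividing $w$ by this last number completes the proof.
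\end{proof}

The second lemma is the main reduction. It shows that if the leakage and the quantum cost are both well below $T$, then smaller quantum circuits have short classical certificates.

\begin{lemma}[Compression gives certificates]\label{lem:main}
Fix a protocol with error $\delta$ and cost $\kappa$, and a constant $\gamma>0$. There are a constant $c_0>0$ and a polynomial $p$ such that the following holds for all large $T$. If the protocol is $(L,\alpha)$-compressible at size $T$ with $\alpha\le1-2\delta-\gamma$, then
\[
 N(s)\le p(T)\quad\text{whenever}\quad 3\le s\le\frac{c_0T}{(L+\kappa+1)\log T}.
\]
\end{lemma}

\begin{proof}
Assume $T\ge8/\gamma$, and use the notation of Lemma~\ref{lem:form}. We write $|A|$ for the total mass of a measure $A$.

\emph{Step 1: truncation.} With $Q$ as in \eqref{eq:comp}, define
\[
 A_C(\tau,\theta)=\min\{B_C(\tau,\theta),\,2^LQ(\tau)\}.
\]
For each $\tau$ we have
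\[
 \sum_\theta A_C(\tau,\theta)\ge\min\Bigl\{\sum_\theta B_C(\tau,\theta),\,2^LQ(\tau)\Bigr\}.
\]
Since $P_C(\tau,1)\le P_C(\tau)$, equations \eqref{eq:comp} and \eqref{eq:form} give
\begin{equation}\label{eq:yes}
 |A_C|\ge1-\delta-\alpha-1/T\ge\delta+7\gamma/8
\end{equation}
if the answer of $C$ is $1$. If the answer is $0$, then
\begin{equation}\label{eq:no}
 |A_C|\le|B_C|\le\delta+\gamma/8 .
\end{equation}
Complete $A_C$ to a probability distribution by giving the missing mass to a new symbol $\bot$. Put $\ell=L+\log|\Theta|+1$. Including $\bot$, we have
\[
 \sum_v\max_CA_C(v)\le2^L|\Theta|+1\le2^\ell .
\]
Every $A_C$ is therefore at most $2^\ell$ times one fixed distribution. Hence the input and output of the channel $C\mapsto A_C$ have mutual information at most $\ell$, for every input distribution.

\emph{Step 2: batching.} Let $k=\lceil256\ell/\gamma^2\rceil$. For $y\in\cC_s^k$, let $C(y)$ be the circuit that runs each $y_j$ $O(\log T)$ times, takes the majority for each $j$, and outputs the conjunction of the $k$ results. It has $O(ks\log T)$ gates. For small enough $c_0$ it lies in $\cC_T$, and its answer is the conjunction of the answers of the $y_j$.

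Let $Y\subseteq\cC_s$ be the set of circuits with answer $1$. A \emph{pool} is a $k\times k$ array $Z$ of elements of $Y$. Let $A_Z$ be the average of $A_{C(y)}$ when each $y_j$ is drawn independently and uniformly from row $j$. For $x\in\cC_s$, let $A_{Z,j,x}$ be the same average with $y_j$ replaced by $x$. By Lemma~\ref{lem:disguise} in the Appendix, there is a distribution on pools such that, for uniform $j\in[k]$ and every $x\in Y$,
\begin{equation}\label{eq:disguise}
 \E_{Z,j}\|A_{Z,j,x}-A_Z\|_1\le4\sqrt{\ell/k}\le\gamma/4 .
\end{equation}

\emph{Step 3: a score that separates the answers.} For $x\in\cC_s$, let
\[
 S(x)=\E_{Z,j}\sum_{v\ne\bot}\min\{A_{Z,j,x}(v),A_Z(v)\}.
\]
If $x\in Y$, then \eqref{eq:yes} and \eqref{eq:disguise} give $S(x)\ge\delta+5\gamma/8$. If $x\notin Y$, every batch containing $x$ has answer $0$, so \eqref{eq:no} gives $S(x)\le\delta+\gamma/8$.

Now draw $Z$ and $j$ as above, and then draw $v$ from $A_Z$. The distribution of this triple does not depend on $x$, and $S(x)$ is the expectation of
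\[
 \sigma_{Z,j,v}(x)=\min\Bigl\{1,\frac{A_{Z,j,x}(v)}{A_Z(v)}\Bigr\},
\]
where we set $\sigma_{Z,j,\bot}=0$. Since $|\cC_s|\le2^{O(s\log T)}$, Hoeffding's inequality and a union bound give a fixed list of $O(\gamma^{-2}s\log T)$ triples whose average $\widehat S(x)$ is within $\gamma/8$ of $S(x)$ for all $x\in\cC_s$. Thus
\begin{equation}\label{eq:gap}
\begin{aligned}
 \widehat S(x)&\ge\delta+\gamma/2&&\text{if }x\in Y,\\
 \widehat S(x)&\le\delta+\gamma/4&&\text{if }x\notin Y .
\end{aligned}
\end{equation}

\emph{Step 4: certifying the score.} Fix a triple in the list with $v=(\tau,\theta)\ne\bot$. Then $A_Z(v)>0$, so $b=2^LQ(\tau)/w(v)$ is well defined and positive, and
\[
 A_C(v)=w(v)\min\{n_C(v),b\}.
\]
The weight $w(v)$, which carries the whole quantum computation, cancels from the ratio in $\sigma$. If $b<1$, then $\min\{n,b\}=b\min\{n,1\}$ for every integer $n\ge0$, so replacing $b$ by $1$ leaves the ratio unchanged. We may therefore assume $1\le b\le2^{|r|}$, and write
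\begin{equation}\label{eq:count}
 \sigma_{Z,j,v}(x)=\min\Bigl\{1,\;a\sum_{u\in[k]^{k-1}}\min\{n_{C(x,u)}(v),b\}\Bigr\}.
\end{equation}
Here $C(x,u)$ is the batch with $x$ in position $j$ and the entries selected by $u$ in the other positions. The number $a$ does not depend on $x$ and lies between $2^{-\poly(T)}$ and $k$.

We hardwire $Z,j,v$ and approximations of $a,b$ into a circuit. Expression \eqref{eq:count} contains two nested sums of exponential length: the sum over $r$ that defines $n_C(v)$, and the sum over $u$. We evaluate each by Lemma~\ref{lem:sum} in the Appendix. The other operations, including the average over the list, are monotone and preserve relative error. So a nondeterministic circuit of size $\poly(T)$ evaluates $\widehat S$ within a factor $1+\gamma/20$. Let it accept when its output exceeds $\delta+3\gamma/8$. As $\widehat S\le1$, equation \eqref{eq:gap} shows that it accepts $x\in\cC_s$ exactly when $x\in Y$.
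\end{proof}

We now apply these tools to blindness, to partial blindness, and to uniformly random secrets.

\subsection{The quantum cost of blindness}

In Zhang's protocol~\cite{zhang}, the client prepares a short quantum message and then drives a much longer computation classically. Its security rests on a bound on the number of oracle queries that the server makes. Our first theorem shows that nothing similar is possible against an unbounded server.

\begin{theorem}\label{thm:blind}
Assume $\BQP\not\subseteq\NPpoly$. Let $\epsilon\in(0,1)$ and $\alpha,\delta\ge0$ be constants with $\alpha+2\delta<1$. Then no $\alpha$-blind protocol with error $\delta$ has cost $O(T^{1-\epsilon})$. In particular, there is no such protocol in which
\begin{enumerate}
\item the client performs $O(T^{1-\epsilon})$ quantum operations, or
\item the client holds $o(\log T)$ qubits and exchanges $O(T^{1-\epsilon})$ qubits with the server.
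\end{enumerate}
If moreover $N(s)\ge2^{s^a}$ for some constant $a>0$ and all large $s$, then the cost is at least $T/(\log T)^{2+2/a}$ for all large $T$.
\end{theorem}

\begin{proof}
The protocol is $(0,\alpha)$-compressible at all large sizes. If $\kappa=O(T^{1-\epsilon})$, then Lemma~\ref{lem:main} with $T=\lceil s^{2/\epsilon}\rceil$ gives $N(s)\le\poly(s)$, contrary to the assumption. Both listed clients have cost $T^{1-\epsilon+o(1)}=O(T^{1-\epsilon/2})$, so they are excluded too.

For the last claim, suppose that $\kappa<T/(\log T)^{2+2/a}$ for some large $T$. Lemma~\ref{lem:main} then applies with $s=\lceil(\log T)^{2/a}\rceil$ and gives $2^{\log^2T}\le p(T)$, which is false.
\end{proof}

The exponent is optimal. The protocol of Ref.~\cite{broadbent}, applied to the universal circuit of Ref.~\cite{bfgh}, is perfectly blind and uses $T\cdot\poly(\log T)$ single-qubit preparations. The condition $\alpha+2\delta<1$ is also optimal. A classical client can send $C$ in the clear with probability $1-2\delta$, and otherwise output a random bit. This protocol has error $\delta$ and is $(1-2\delta)$-blind.

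The memory bound in the second item marks a real limit of the proof. A device with $O(\log T)$ qubits can answer queries to the description of $C$ in superposition. Grover search then evaluates our batches with $\sqrt k\cdot\poly(s,\log T)$ exchanges, so larger devices would call for a different hard family. The theorem also treats the whole circuit as secret. It does not give a bound of order $T$ for hiding a short input to a long public circuit.

\subsection{Partially blind delegation}

The protocol of Ref.~\cite{flow} gives up full blindness and leaks up to a constant fraction of the description. One may hope that a better design would leak only, say, $\sqrt T$ bits. A direct extension of the argument of Ref.~\cite{afk} pays a factor exponential in the leakage, so it says nothing beyond $O(\log T)$ bits. The next theorem rules out every polynomial saving.

\begin{theorem}\label{thm:leak}
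Assume $\BQP\not\subseteq\NPpoly$. Fix constants $\epsilon\in(0,1)$, $\delta<1/2$ and $\gamma>0$, and a protocol with error $\delta$ and cost $O(T^{1-\epsilon})$. For infinitely many $T$, there are a family $\mathcal F\subseteq\cC_T$ with
\[
 |\mathcal F|\ge2^{T^{1-\epsilon}}
\]
and a function $\mathrm{Dec}$ such that, for every $C\in\mathcal F$,
\[
 \Pr_{\tau\sim P_C}[\mathrm{Dec}(\tau)=C]\ge1-2\delta-\gamma .
\]
\end{theorem}

\begin{proof}
We may assume $\gamma<1-2\delta$. Put $L=2T^{1-\epsilon}$ and $\alpha=1-2\delta-\gamma/3$. If the protocol were $(L,\alpha)$-compressible at all large sizes, Lemma~\ref{lem:main} would give $N(s)\le\poly(s)$ as before. So it fails to be $(L,\alpha)$-compressible for infinitely many $T$.

For each such $T$, apply Lemma~\ref{lem:code} in the Appendix with $\beta=\gamma/3$. It gives at least $\gamma^22^L/9$ circuits, each decoded with probability at least $\alpha-2\gamma/3=1-2\delta-\gamma$. For large $T$, their number exceeds $2^{T^{1-\epsilon}}$.
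\end{proof}

By Fano's inequality, a uniformly random $C\in\mathcal F$ satisfies
\[
 I(C;\tau)\ge(1-2\delta-\gamma)\,T^{1-\epsilon}-1 .
\]
For a classical client this holds for every $\epsilon$. If a protocol reproduces the output distribution of $C$ exactly, then $\delta$ can be any positive constant, and the circuit is identified with probability arbitrarily close to $1$. The protocol that sends $C$ with probability $1-2\delta$ shows that the constant $1-2\delta$ cannot be increased. Both $\mathcal F$ and $\mathrm{Dec}$ depend on the protocol, and we do not claim that they can be found efficiently.

\subsection{Uniformly random secrets}

The guarantees of Refs.~\cite{flow,ack} concern a uniformly random description. For a description of $n$ bits, they bound the server's probability of guessing it by about $2^{-0.41n}$. Theorem~\ref{thm:leak} is compatible with this, since $\mathcal F$ may be a small part of all descriptions. We now show that some computations admit no such guarantee, even on uniform inputs.

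We need a stronger assumption. Call a language $f$ \emph{hard on average} if no polynomial-size family of circuits with $\mathsf{SAT}$ gates agrees with $f$ on a $3/5$ fraction of $\{0,1\}^m$ for all large $m$. Protocols for a fixed function $F$ are defined as before, except that the client holds an input of $n$ bits, runs in time $\poly(n)$ and outputs a string. The idea of conditioning on one message inside a nondeterministic reduction also appears in work on extractors and incompressible functions~\cite{tv,aasy}.

\begin{theorem}\label{thm:avg}
Assume that some $f\in\BQP$ is hard on average. For every $\epsilon\in(0,1)$ there is a function $F:\{0,1\}^n\to\{0,1\}^{\poly(n)}$, computable in quantum polynomial time, with the following property. Suppose that a Type~I client holds a uniform $X\in\{0,1\}^n$, invokes its device at most $g$ times, and outputs $F(X)$ with probability at least $2/3$. Then for infinitely many $n$ there is a function $\mathrm{Dec}$ with
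\[
 \Pr[\mathrm{Dec}(\tau)=X]\ge2^{-n^\epsilon-O(g\log n)} .
\]
For a classical client, the bound is $2^{-n^\epsilon}$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n^{\epsilon/4}\rfloor$. Trevisan's extractor~\cite{trevisan} is a polynomial-time map
\[
 \mathrm{Ext}:\{0,1\}^n\times\{0,1\}^{O(\log n)}\to\{0,1\}^m
\]
such that, for large $n$ and a uniform seed $U$, the string $\mathrm{Ext}(X,U)$ is within statistical distance $0.01$ of uniform whenever $X$ has min-entropy at least $n^{\epsilon/2}$. Define
\[
 F(x)=\bigl(f(\mathrm{Ext}(x,u))\bigr)_u ,
\]
where $u$ ranges over the polynomially many seeds.

Let $v=(\tau,\theta)$ be the record from the proof of Lemma~\ref{lem:form}. An observer can guess $\theta$ with probability $2^{-O(g\log n)}$. It therefore suffices to derive a contradiction from
\[
 \E_v\max_x\Pr[X=x\mid v]<2^{-n^\epsilon}\quad\text{for all large }n.
\]
By Markov's inequality, with probability at least $0.99$ over $v$, the conditional min-entropy of $X$ is at least $n^{\epsilon}-7\ge n^{\epsilon/2}$. Fix such a $v$ for which the client is correct with conditional probability at least $2/3-0.01>0.65$. By \eqref{eq:rect}, given $v$, the input and the coins are uniform over the pairs $(x,r)$ consistent with $v$. A polynomial-size circuit recognizes these pairs.

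We predict $f(z)$ as follows. Sample a uniform triple $(x,r,u)$ such that $(x,r)$ is consistent with $v$ and $\mathrm{Ext}(x,u)=z$. With $\mathsf{SAT}$ gates, this can be done in polynomial size up to statistical distance $0.01$~\cite{jvv,bgp}. Return bit $u$ of the output that the client produces from $x$, $r$ and $v$. If there is no such triple, return $0$.

If $z$ is distributed as $\mathrm{Ext}(X,U)$ given $v$, an exactly uniform sample has the conditional distribution of the input, the coins and the seed. The prediction is then correct with probability at least $0.65-0.01$. For uniform $z$, it is correct with probability at least $0.63$. Fixing its random bits gives a polynomial-size circuit that agrees with $f$ on more than $3/5$ of the inputs. Every large $m$ arises from some $n\le\poly(m)$, so $f$ is not hard on average.
\end{proof}

Under this assumption, the constant hidden fraction in Refs.~\cite{flow,ack} is a property of their ensemble of computations. No classical-client protocol can provide it for the input of every quantum computation.

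\begin{thebibliography}{99}
\bibitem{childs} A.~M. Childs, ``Secure assisted quantum computation,'' \emph{Quantum Inf. Comput.}, vol.~5, no.~6, 2005.
\bibitem{bfk} A.~Broadbent, J.~Fitzsimons, and E.~Kashefi, ``Universal blind quantum computation,'' in \emph{Proc. FOCS}, 2009.
\bibitem{mf} T.~Morimae and K.~Fujii, ``Blind quantum computation protocol in which Alice only makes measurements,'' \emph{Phys. Rev. A}, vol.~87, 050301, 2013.
\bibitem{broadbent} A.~Broadbent, ``Delegating private quantum computations,'' \emph{Can. J. Phys.}, vol.~93, no.~9, 2015.
\bibitem{mahadev} U.~Mahadev, ``Classical homomorphic encryption for quantum circuits,'' in \emph{Proc. FOCS}, 2018.
\bibitem{zhang} J.~Zhang, ``Succinct blind quantum computation using a random oracle,'' in \emph{Proc. STOC}, 2021.
\bibitem{afk} M.~Abadi, J.~Feigenbaum, and J.~Kilian, ``On hiding information from an oracle,'' \emph{J. Comput. Syst. Sci.}, vol.~39, no.~1, 1989.
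\bibitem{acgk} S.~Aaronson, A.~Cojocaru, A.~Gheorghiu, and E.~Kashefi, ``Complexity-theoretic limitations on blind delegated quantum computation,'' in \emph{Proc. ICALP}, 2019.
\bibitem{aik} S.~Aaronson, D.~Ingram, and W.~Kretschmer, ``The acrobatics of BQP,'' in \emph{Proc. CCC}, 2022.
\bibitem{gmmr} V.~Giovannetti, L.~Maccone, T.~Morimae, and T.~G. Rudolph, ``Efficient universal blind quantum computation,'' \emph{Phys. Rev. Lett.}, vol.~111, 230501, 2013.
\bibitem{mpf} A.~Mantri, C.~A. P\'erez-Delgado, and J.~F. Fitzsimons, ``Optimal blind quantum computation,'' \emph{Phys. Rev. Lett.}, vol.~111, 230502, 2013.
\bibitem{flow} A.~Mantri, T.~F. Demarie, N.~C. Menicucci, and J.~F. Fitzsimons, ``Flow ambiguity: A path towards classically driven blind quantum computation,'' \emph{Phys. Rev. X}, vol.~7, 031004, 2017.
\bibitem{ack} A.~Angrisani, B.~Coyle, and E.~Kashefi, ``Information-theoretic limits of quantum learning via data compression,'' arXiv:2112.06841.
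\bibitem{fs} L.~Fortnow and R.~Santhanam, ``Infeasibility of instance compression and succinct PCPs for NP,'' \emph{J. Comput. Syst. Sci.}, vol.~77, no.~1, 2011.
\bibitem{drucker} A.~Drucker, ``New limits to classical and quantum instance compression,'' \emph{SIAM J. Comput.}, vol.~44, no.~5, 2015.
\bibitem{dvm} H.~Dell and D.~van Melkebeek, ``Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses,'' \emph{J. ACM}, vol.~61, no.~4, 2014.
\bibitem{ball} M.~Ball, E.~Boyle, A.~Degwekar, A.~Deshpande, A.~Rosen, V.~Vaikuntanathan, and P.~N. Vasudevan, ``Cryptography from information loss,'' in \emph{Proc. ITCS}, 2020.
\bibitem{crbt} M.~X. Cao, N.~Ramakrishnan, M.~Berta, and M.~Tomamichel, ``Channel simulation: Finite blocklengths and broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{bfgh} D.~Bera, S.~Fenner, F.~Green, and S.~Homer, ``Efficient universal quantum circuits,'' \emph{Quantum Inf. Comput.}, vol.~10, 2010.
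\bibitem{tv} L.~Trevisan and S.~Vadhan, ``Extracting randomness from samplable distributions,'' in \emph{Proc. FOCS}, 2000.
\bibitem{aasy} B.~Applebaum, S.~Artemenko, R.~Shaltiel, and G.~Yang, ``Incompressible functions, relative-error extractors, and the power of nondeterministic reductions,'' in \emph{Proc. CCC}, 2015.
\bibitem{trevisan} L.~Trevisan, ``Extractors and pseudorandom generators,'' \emph{J. ACM}, vol.~48, no.~4, 2001.
\bibitem{jvv} M.~Jerrum, L.~Valiant, and V.~Vazirani, ``Random generation of combinatorial structures from a uniform distribution,'' \emph{Theor. Comput. Sci.}, vol.~43, 1986.
\bibitem{bgp} M.~Bellare, O.~Goldreich, and E.~Petrank, ``Uniform generation of NP-witnesses using an NP-oracle,'' \emph{Inf. Comput.}, vol.~163, no.~2, 2000.
\bibitem{gs} S.~Goldwasser and M.~Sipser, ``Private coins versus public coins in interactive proof systems,'' in \emph{Proc. STOC}, 1986.
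\bibitem{shannon} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, no.~1, 1957.
\end{thebibliography}

\appendix

This appendix proves three known tools in the forms used above. The first is Drucker's disguising lemma, stated for mutual information as in Ref.~\cite{ball}.

\begin{lemma}[Disguising]\label{lem:disguise}
Let $Y$ be a finite set and $\ell\ge1$. Let $y\mapsto A_y$ be a channel with inputs in $Y^k$ and finitely many outputs, whose input and output have mutual information at most $\ell$ under every input distribution. Define pools $Z\in Y^{k\times k}$ and the averages $A_Z$ and $A_{Z,j,x}$ as in Step~2 of Lemma~\ref{lem:main}. There is a distribution on pools such that, for uniform $j\in[k]$ and every $x\in Y$,
\[
 \E_{Z,j}\|A_{Z,j,x}-A_Z\|_1\le4\sqrt{\ell/k}.
\]
\end{lemma}

\begin{proof}[Proof (adapted from \cite{drucker})]
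Fix a pool $Z$, draw $y$ from it, and let $V$ be the output of the channel. The $y_j$ are independent, so $\sum_jI(y_j;V)\le I(y;V)\le\ell$. For uniform $j,a\in[k]$, Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:pinsker}
 \E_{j,a}\|A_{Z,j,Z_{ja}}-A_Z\|_1\le2\sqrt{\ell/k}.
\end{equation}

Now let $\mu$ be any distribution on $Y$. Draw $x$ and all entries of $Z$ independently from $\mu$, and let $Z^*$ be $Z$ with entry $(j,a)$ overwritten by $x$. Then $Z^*$ is independent of $(j,a)$, and
\[
 A_{Z,j,x}=A_{Z^*,j,Z^*_{ja}},\qquad\|A_{Z^*}-A_Z\|_1\le2/k .
\]
Applying \eqref{eq:pinsker} to $Z^*$ yields
\[
 \E_{x,Z,j}\|A_{Z,j,x}-A_Z\|_1\le2\sqrt{\ell/k}+2/k\le4\sqrt{\ell/k}.
\]
So every distribution on $x$ is answered by some distribution on pools. The minimax theorem gives one distribution on pools that works for all $x$.
\end{proof}

The second is a non-uniform form of the Goldwasser--Sipser protocol.

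\begin{lemma}[Exponential sums]\label{lem:sum}
Suppose that a nondeterministic circuit of size $M$ evaluates $F(z,u)$ within a factor $\lambda$. For every $\beta\in(0,1)$, a nondeterministic circuit of size $\poly(M,1/\beta)$ evaluates $\sum_uF(z,u)$ within a factor $(1+\beta)\lambda$.
\end{lemma}

\begin{proof}
Let $\widetilde F(z,u)$ be the largest output of the given circuit. It is a multiple of $2^{-M}$ and is at most $2^M$. The pairs $(u,i)$ with $i$ an integer and $1\le i\le2^M\widetilde F(z,u)$ are recognized by a nondeterministic circuit of size $\poly(M)$. Their number is $m(z)=2^M\sum_u\widetilde F(z,u)$.

The set lower bound protocol~\cite{gs} is an Arthur--Merlin protocol of complexity $\poly(M,1/\beta)$. With high probability, it accepts a claimed value $m'$ if $m(z)\ge m'$ and rejects it if $m(z)<m'/(1+\beta)$. Repeat it until its error is below the inverse of the number of pairs $(z,m')$, and fix Arthur's coins so that it is correct on all of them. The new circuit guesses $m'$ and Merlin's message. It outputs $2^{-M}m'$ if the claim is accepted, and $0$ otherwise.
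\end{proof}

The third says that a channel which cannot be compressed supports a large code.

\begin{lemma}[Compression or decoding]\label{lem:code}
Suppose that a protocol is not $(L,\alpha)$-compressible at size $T$, and let $0<\beta\le\alpha/2$. Then there are at least $\beta^22^L$ circuits in $\cC_T$ and a decoder that identifies each of them from its transcript with probability at least $\alpha-2\beta$.
\end{lemma}

\begin{proof}[Proof (by random coding, as in \cite{shannon})]
For a distribution $\mu$ on $\cC_T$, let
\[
 \Phi(Q,\mu)=\E_{C\sim\mu}\sum_\tau\bigl(P_C(\tau)-2^LQ(\tau)\bigr)_+ .
\]
This function is continuous, convex in $Q$ and linear in $\mu$. By hypothesis $\min_Q\max_\mu\Phi>\alpha$, so the minimax theorem gives a $\mu$ with $\Phi(Q,\mu)>\alpha$ for all $Q$. Take $Q=\E_{C\sim\mu}P_C$ and
\[
 E_C=\{\tau:P_C(\tau)>2^LQ(\tau)\}.
\]
Then $\E_{C\sim\mu}P_C(E_C)>\alpha$, and $Q(E_C)\le2^{-L}$ for every $C$.

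Draw $C_1,\dots,C_M$ independently from $\mu$, where $M=\lceil\beta2^L\rceil$. Decode $\tau$ as $C_i$ if it lies in
\[
 D_i=E_{C_i}\setminus\bigcup_{i'\ne i}E_{C_{i'}} .
\]
These sets are disjoint, and
\[
 \E\,P_{C_i}(D_i)\ge\alpha-(M-1)2^{-L}\ge\alpha-\beta .
\]
Fix a draw for which the average of $P_{C_i}(D_i)$ over $i$ is at least $\alpha-\beta$. At least $\beta M$ indices then have $P_{C_i}(D_i)>\alpha-2\beta\ge0$. Their circuits are distinct, because $D_i$ is empty whenever $C_i$ is repeated.
\end{proof}

\end{document}
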